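# GENMODEL revisited: A short correctness proof for three learning settings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kasprzik's meta-algorithm GENMODEL is claimed to find the canonical automaton of a regular language in three learning settings, within $2I-1$ loop executions, where $I$ is the number of states. As printed, the claim is false: in two settings the algorithm can run forever, and in the third the input need not determine the language. We repair the subroutines and give a short proof of correctness with the bound $2I-2$. The two query settings keep their original hypotheses. For positive and negative data we assume the usual characteristic samples, or, at the price of an exhaustive search, the original hypothesis on any input that determines the language.

**Key words:** Regular languages, exact learning, observation table, characteristic sample

## 1 Introduction

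A learner for a regular language may obtain its information from queries, from examples, or from both. Kasprzik [1] proposed a single table-based algorithm, GENMODEL, for the settings of $L^*$ [2], ALTEX [3], and RPNI [4]. Her main result ([1], Theorem 1) states that it stops within $2I-1$ executions of its main loop with a table that represents the canonical automaton.

That statement cannot be proved literally, because each setting has a counterexample with at most three states. In the two query settings the fault lies in the subroutines (A.1, A.2). For positive and negative data it lies in the hypothesis, and no algorithm can satisfy the claim (Section 4). We therefore prove a corrected theorem. It keeps the main loop, the bound, and the conclusion, and changes the hypothesis only in the setting where a change is forced.

The proof is a count. As long as fewer than $I$ states are known, the learner can exhibit a string that differs from all their representatives. Once $I$ states are known, the rows of the table must be the Myhill-Nerode classes. We need neither consistent tables, nor a minimality theorem for them, nor state merging. The only result used without proof is the Myhill-Nerode theorem.

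## 2 Preliminaries

Fix a regular language $L$ over a known alphabet $\Sigma$. Write $L(w)=1$ if $w\in L$ and $L(w)=0$ otherwise. The sets of prefixes and suffixes of the members of $X$ are $\mathit{Pref}(X)$ and $\mathit{Suff}(X)$. Strings in $\mathit{Pref}(L)$ are *live*. We order strings by length, breaking ties lexicographically.

Let $u\equiv v$ iff $L(ue)=L(ve)$ for all $e\in\Sigma^*$, and let $[u]$ be the class of $u$. The flags MQ and EQ say whether membership and equivalence queries are available. As in [1], the states of the *canonical automaton* $\mathcal A_L$ are all the classes if EQ $=1$, and the classes of live strings if EQ $=0$. It starts in $[\varepsilon]$, accepts in the classes contained in $L$, and has the transition $([u],a)\mapsto[ua]$ whenever both classes are states. For $L=\emptyset$ it has a single rejecting state. Also as in [1], the learner is given the number $I$ of states.

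**Definition 1.** *An* observation table *$T=(S,E,obs)$ consists of finite sets $S,E\subseteq\Sigma^*$ containing $\varepsilon$, and entries $obs(s,e)\in\{L(se),*\}$, where $*$ means unknown. We write $row(s)$ for the function $e\mapsto obs(s,e)$. Strings $r,s\in S$ are* obviously different*, written $r<>s$, if some column has $0$ for one and $1$ for the other. The set $S$ is divided into* RED *and* BLUE. *The table is* closed *if no* BLUE *string is obviously different from all* RED *strings, and* complete *if it contains no $*$.*

A closed and complete table defines an automaton $\mathcal A_T$. Its states are the RED rows, it starts in $row(\varepsilon)$, and it accepts in the rows with $1$ in column $\varepsilon$. Its transitions are $(row(s),a)\mapsto row(sa)$ for all $a\in\Sigma$ and $s,sa\in S$.

Samples are finite sets $X_+\subseteq L$ and $X_-\subseteq\Sigma^*\setminus L$. They are used only for EQ $=0$.

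**Definition 2.** *$X_+$ is* representative *if for every live $ua$ with $a\in\Sigma$ it contains a string $u'ax$ with $u'\equiv u$. In other words, $X_+$ uses every transition of $\mathcal A_L$.*

**Definition 3** (after [4]). *Let $M$ consist of the least string of each live class, and let $K$ consist of the live strings in $M\cup M\Sigma$. The pair $(X_+,X_-)$ is* characteristic *if*

1. *$K\subseteq \mathit{Pref}(X_+)$ and $M\cap L\subseteq X_+$, and*
2. *for all inequivalent $m\in M$ and $k\in K$ there is an $e$ such that one of $me$, $ke$ is in $X_+$ and the other is in $X_-$.*

Condition 1 makes $X_+$ representative. Every regular language has a characteristic pair with $O(|\Sigma|I^2)$ strings, and adding correctly labeled strings preserves the property.

## 3 A short proof for three learning settings

### 3.1 Algorithm GENMODEL′

We consider the following inputs:

- **(a)** MQ $=$ EQ $=1$. The teacher answers a wrong hypothesis with an arbitrary counterexample.
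- **(b)** MQ $=1$, EQ $=0$, and $X_+$ is representative.
- **(c)** MQ $=$ EQ $=0$, and $(X_+,X_-)$ is characteristic.

The learner consults an oracle $O$. For MQ $=1$ we have $O(w)=L(w)$. For MQ $=0$ the oracle initially answers $1$ on $X_+$, $0$ on $X_-$, and $*$ elsewhere. A context $e$ *separates* $u$ from $v$ if $\{O(ue),O(ve)\}=\{0,1\}$. Given a set $C$ of contexts, a string is *new* if for every $r\in\text{RED}$ some context in $C$ separates it from $r$.

The main loop is that of [1]. Cells hold $*$ until they are filled, and BLUE always means $S\setminus\text{RED}$.

```
RED := {ε}; E := {ε}; UPDATE;
while |RED| < I
    if T is not closed CLOSURE else SEPCONT;
    UPDATE;
return A_T.

procedure CLOSURE
    move to RED some s ∈ BLUE with s <> r for all r ∈ RED.

procedure SEPCONT
    if EQ = 1  [get a counterexample c to A_T;  C := E ∪ Suff(c)]
    else       C := E ∪ ΣE ∪ Suff(X+);
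    select the least new s ∈ BLUE;
    for each r ∈ RED with ¬(r <> s)
        find e ∈ C that separates r from s;
        E := E ∪ {e};  obs(r,e) := O(re);  obs(s,e) := O(se).

procedure UPDATE
    if EQ = 1  S := RED ∪ RED·Σ  else  S := {ε} ∪ Pref(X+);
    if MQ = 0 and |RED| = I  O := the 0/1 membership function of B;
    if MQ = 1 or  |RED| = I  fill every cell (s,e) with O(se).
```

The automaton $B$ is built only once, at the end of setting (c). It has state set RED, start state $\varepsilon$, and accepting states $\text{RED}\cap X_+$. It has the transition $(r,a)\mapsto r'$ whenever $ra\in S$ and no context in $\mathit{Suff}(X_+)$ separates $ra$ from $r'$.

If $L=\emptyset$, the loop is skipped and a single rejecting state is returned. From now on let $L\ne\emptyset$, so that every string in $S$ belongs to a state of $\mathcal A_L$. Only CLOSURE enlarges RED, so the RED strings are always pairwise obviously different. We first show that SEPCONT has a string to select.

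**Lemma 1.** *For MQ $=1$, every call of SEPCONT finds a new string.*

*Proof.* The table is closed and complete, so each $s\in S$ has the same row as exactly one $\bar s\in\text{RED}$. The contexts in $E$ separate $s$ from all other RED strings. Suppose that no BLUE string is new. Then

$$L(se)=L(\bar se)\qquad\text{for all } s\in S,\ e\in C. \tag{1}$$

*Setting (a).* Here RED grows by one-symbol extensions, so $sa\in S$ iff $s\in\text{RED}$. Thus $\mathcal A_T$ is a total deterministic automaton with fewer than $I$ states, and the teacher does return a counterexample $c=a_1\cdots a_n$. Put $r_0=\varepsilon$ and $r_i=\overline{r_{i-1}a_i}$. The rows of these strings form the run of $\mathcal A_T$ on $c$. By (1),

$$L(c)=L(r_0a_1\cdots a_n)=L(r_1a_2\cdots a_n)=\dots=L(r_n).$$

So $\mathcal A_T$ classifies $c$ correctly, a contradiction.

*Setting (b).* Write $u\sim v$ if $L(ue)=L(ve)$ for all $e\in E$. Since $X_+$ is representative, every live string is equivalent to one in $S$. Hence (1) gives

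$$L(ue)=L(ve)\qquad\text{for all live } u\sim v \text{ and all } e\in C. \tag{2}$$

There are $I$ live classes but fewer than $I$ distinct rows. So there are live strings $u\sim v$ and a string $w$ with $uw\in L$ and $vw\notin L$. Choose such a triple with $w$ shortest. As $\varepsilon\in E$, we have $w=aw'$ for some $a\in\Sigma$.

The string $ua$ is live, so $X_+$ contains some $u'ax$ with $u'\equiv u$. Then $uax\in L$ and $ax\in C$. By (2), $vax\in L$, so $va$ is live too. Since $aE\subseteq C$, (2) also gives $ua\sim va$. The triple $(ua,va,w')$ contradicts the choice of $w$. □

**Lemma 2.** *For MQ $=0$, every call of SEPCONT finds a new string. When $|\mathrm{RED}|=I$, the automaton $B$ accepts $L$.*

*Proof.* We show by induction that $\text{RED}\subseteq M$, which is true for $\text{RED}=\{\varepsilon\}$. At a call of SEPCONT we have $|\text{RED}|<I=|M|$. Let $m$ be the least string in $M\setminus\text{RED}$. By Definition 3, $m$ lies in BLUE and is new. Any smaller $s\in S$ is equivalent to a member of $M$ that is smaller than $m$, hence to a RED string, and so is not new. Therefore SEPCONT selects $m$.

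Until the last UPDATE, only SEPCONT fills cells. So $m$ now has the only BLUE row containing a $0$ or $1$, and it is obviously different from all RED strings. The next loop execution promotes $m$ and leaves all BLUE rows blank again. This completes the induction.

When $|\text{RED}|=I$ we thus have $\text{RED}=M$. Let $r,r'\in M$ and $a\in\Sigma$. By condition 1, $r\in X_+$ iff $r\in L$, and $ra\in S$ iff $ra$ is live. By condition 2, a live $ra$ is separated from $r'$ by a context in $\mathit{Suff}(X_+)$ iff $ra\not\equiv r'$. So $r\mapsto[r]$ is an isomorphism from $B$ to $\mathcal A_L$. □

**Theorem 1.** *In each of the settings (a), (b), (c), GENMODEL′ stops after at most $2I-2$ loop executions. The final table is closed and complete, and $\mathcal A_T$ is isomorphic to $\mathcal A_L$.*

*Proof.* By the lemmas, each call of SEPCONT makes a BLUE string obviously different from all RED strings, so the next execution calls CLOSURE. The loop ends after $I-1$ calls of CLOSURE, which gives the bound. The last UPDATE fills every cell correctly, by Lemma 2 if MQ $=0$.

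The $I$ RED strings have distinct rows. They are therefore pairwise inequivalent and represent all $I$ states. Each $s\in S$ is equivalent to exactly one of them and shares its row. So $T$ is closed, and $[s]\mapsto row(s)$ is a bijection from the states of $\mathcal A_L$ to those of $\mathcal A_T$. It preserves the start state and acceptance.

Finally, the transitions of $\mathcal A_L$ are exactly the $([s],a)\mapsto[sa]$ with $s,sa\in S$. For EQ $=1$ this holds because $\text{RED}\cdot\Sigma\subseteq S$, and for EQ $=0$ because $X_+$ is representative. Their images are by definition the transitions of $\mathcal A_T$. □

As in [1], a call of SEPCONT adds one context for MQ $=1$, and at most one per RED string for MQ $=0$. The running time is polynomial in $I$, $|\Sigma|$, and the total length of the samples and counterexamples.

### 3.2 The relationship to GENMODEL and to earlier proofs

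The main loop, the count of RED strings, and the idea of searching an enlarged table are Kasprzik's [1]. New strings correspond to the isolated frontier states of the algorithm $L^\#$ [5]. The changes, and the sources of the arguments, are as follows.

In setting (a), GENMODEL adds one prescribed suffix of the counterexample, whereas we search its suffixes for one that works. The chain of equalities in Lemma 1 is due to Rivest and Schapire [6]; see also [7] and the short exposition [8]. We claim no improvement on that step. Together with the final count, it replaces the theory of closed and consistent tables used in [2] and in the recent formalization [9].

In setting (b), all of $\mathit{Pref}(X_+)$ is in the table from the start, and RED need not be prefix-closed. The contexts $\Sigma E$ come from Angluin [10], and $\mathit{Suff}(X_+)$ from Besombes and Marion [3]. Descent on a shortest separating string goes back to Moore [11]. The proof in [1] imports the correctness lemma of [3], obtains an inconsistency, turns it into a counterexample, and turns that into a context. Here a single descent replaces these four steps, and no intermediate automaton is built.

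In setting (c), we read the contexts off the samples, in the manner of Gold [12], and use the order and the sample condition of Oncina and García [4]. The five merging procedures of [1] disappear, and with them the reliance on the correctness of RPNI.

Kasprzik later presented a more general meta-algorithm [13] and a termination correction for a related tree learner [14]. We have not compared their details with ours, and claim no priority for the individual repairs. Our counterexamples concern [1] only.

## 4 Reflections on the hypothesis for positive and negative data

In [1], the third setting asks for $X_+$ to be representative and for $X_-$ to be *separative*: whenever $u\not\equiv v$, some $e\in\mathit{Suff}(X_-)$ has $L(ue)\ne L(ve)$. Call $(X_+,X_-,I)$ *admissible* for $L$ if the samples are correctly labeled, have these two properties, and $\mathcal A_L$ has $I$ states.

**Proposition 1.** *No algorithm identifies $L$ from every admissible input.*

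*Proof.* Over $\{a,b\}$, let $L_a$ consist of the strings with an even number of $a$'s, and $L_b$ of those with an even number of $b$'s. Both have $I=2$. The string $abab$ belongs to both and uses all four transitions of either automaton. The string $ab$ belongs to neither, and its suffix $\varepsilon$ distinguishes the two states of either automaton. So $(\{abab\},\{ab\},2)$ is admissible for two different languages. □

If running time is disregarded, such ambiguity is the only obstacle.

**Proposition 2.** *On every input that is admissible for exactly one language, the conclusion of Theorem 1 can be reached without queries, after an exhaustive search for the oracle.*

*Proof.* Enumerate the finitely many partial deterministic automata with $I$ states. For each, compute the canonical automaton of its language and test admissibility, which is a finite check. An automaton that passes accepts $L$, by uniqueness. Use it as $O$ and apply Theorem 1 in setting (b). □

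## 5 Conclusion

With repaired subroutines, the main loop of GENMODEL meets its claimed bound, and its correctness follows from the existence of a new string and a count of rows. The result has the intended generality in both query settings. For positive and negative data the original generality is unattainable. There the result holds in polynomial time for characteristic samples, and with exhaustive search for every admissible input that determines its language.

## A Appendix

The following examples refer to the procedures as printed in [1]. They are not used in the proof of Theorem 1.

### A.1 GENMODEL need not terminate in setting (a)

Let $\Sigma=\{a\}$ and $L=\{a^n\mid n\ge2\}$, so that $I=3$. Initially $\text{RED}=\{\varepsilon\}$ and $\text{BLUE}=\{a\}$. The table is closed and its automaton accepts nothing.

Let the teacher return $aaa$. The original SEPCONT removes the BLUE prefix $a$ and adds the context $aa$. Over $E=\{\varepsilon,aa\}$, both $\varepsilon$ and $a$ have the row $(0,1)$. The table is still closed and its automaton still accepts nothing, so the teacher may return $aaa$ forever.

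### A.2 GENMODEL need not terminate in setting (b)

Let $L=a^*b$ and $X_+=\{ab\}$. Then $I=2$ and $X_+$ is representative. The original algorithm starts with $\text{RED}=\{\varepsilon\}$ and $\text{BLUE}=\{a\}$. For MQ $=1$ it changes these sets only when the table is not closed. Since $a\equiv\varepsilon$, the table remains closed whatever contexts are added, and $|\text{RED}|$ never reaches $2$.

This example also explains our definition of $\mathcal A_T$. In [1], transitions are read only from pairs $s,sa$ with $s\in\text{RED}$. Here the $b$-transition occurs in $\mathit{Pref}(X_+)$ only as the pair $a,ab$, and $a$ can never be RED. Transitions must therefore be read from all of $S$.
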